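\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qh}{\widehat{\mathcal{Q}}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\aBJ}{\alpha_{\mathrm{BJ}}}
\newcommand{\nm}[1]{\|#1\|_{\mathrm m}}
\newcommand{\nc}[1]{\|#1\|_{\mathrm c}}
\newcommand{\np}[1]{\|#1\|_{\mathrm p}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{Sharp eigenvalue clustering and GMRES bounds for a coupled block
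preconditioner for the Marker-and-Cell Stokes--Darcy system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the coupled block preconditioner of Chao and Li for the
Marker-and-Cell discretization of the Stokes--Darcy equations on two unit
squares, with uniform mesh size $h$, constant viscosity $\nu$ and permeability
$\kappa$, and Dirichlet outer boundary conditions. The known localization of
its eigenvalues rests on a definiteness hypothesis, which we show to fail on
all sufficiently fine meshes. We prove the localization for all meshes, all
physical parameters and every regularization parameter $\alpha>0$. All
eigenvalues of the second Schur complement but at most one are of order
$1/\nu$, and for $\nu\kappa\le1$ the smallest has modulus
$\kappa\bigl(\frac4\pi\log\min\{1/h,(\nu\kappa)^{-1/2}\}+O(1)\bigr)$. With exact
block solves and any $\alpha\le\kappa$, right-preconditioned GMRES in a weighted
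norm converges at a rate independent of the mesh and of the physical
parameters. For sufficiently small $\alpha$, uniform convergence persists when
the interface block is replaced by a spectrally equivalent matrix.
\end{abstract}

\section{Introduction}

The coupling of a free fluid with a porous medium is commonly modelled by the
Stokes--Darcy equations; see the survey \cite{DQ}. Shiue, Ong and Lai
\cite{SOL} extended the Marker-and-Cell (MAC) scheme \cite{HW} to this problem.
Their discretization produces the nonsymmetric double saddle-point matrix
\begin{equation}\label{eq:K}
\K=\begin{bmatrix}A_d&G^T&0\\G&-A_s&B^T\\0&B&0\end{bmatrix},
\qquad\text{with}\quad \Sc_1=A_s+GA_d^{-1}G^T,\quad \Sc_2=B\Sc_1^{-1}B^T
\end{equation}
as its Schur complements. Block preconditioners for $\K$ were developed by Greif
and He \cite{GH} and by Greif \cite{Gr}, and for a different MAC scheme by
Strohbeck and Rybak \cite{SR}. These papers analyse eigenvalues.
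Field-of-values bounds, which do control GMRES \cite{SS}, are available for
finite element discretizations \cite{CLS,BB,CG}. They rely on a coercive
velocity block, and the MAC block $A_s$ is not coercive on fine meshes.
Parameter-robust solvers for other formulations are given in
\cite{Boon,BKKM,BHW}.

The closest work is that of Chao and Li \cite{CL}. Adapting an idea from
\cite{BHB}, they introduced
\begin{equation}\label{eq:Q}
\Q_\alpha=\begin{bmatrix}A_d&G^T&0\\0&\Sc_1&-B^T\\0&B&\alpha I\end{bmatrix},
\qquad\alpha>0.
\end{equation}
Under invertibility assumptions they proved that the eigenvalues of
$\Q_\alpha^{-1}\K$ are $\pm1$ and $\mu_i=\theta_i/(\theta_i+\alpha)$, where the
$\theta_i$ are the eigenvalues of $\Sc_2$. Their analysis leaves three points
open. The inclusion $|\mu_i-\frac12|<\frac12$ requires $\Sc_1+\Sc_1^T$ to be
positive definite. The clustering estimate involves
$\theta_{\min}=\min_i|\theta_i|$, which is known only from computations.
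Finally, no convergence rate for GMRES is proved.

We settle these points for the model problem of \cite{CL}: two unit squares,
mesh size $h=1/n$, constant coefficients and Dirichlet outer conditions. The
relevant scale is
\begin{equation}\label{eq:thetastar}
\theta_*=\begin{cases}\kappa(1+\ell),&\nu\kappa\le1,\\ 1/\nu,&\nu\kappa>1,\end{cases}
\qquad \ell=\log\min\{n,(\nu\kappa)^{-1/2}\}.
\end{equation}
Note that $\min\{\kappa,1/\nu\}\le\theta_*\le1/\nu$. The definiteness hypothesis
fails once $n>108+2/(\nu\kappa)$ (Proposition~\ref{prop:fail}), but the disk
inclusion always holds (Theorem~\ref{thm:disk}). We show that $\theta_{\min}$ is
of exact order $\theta_*$, that $\theta_{\min}=\kappa(\frac4\pi\ell+O(1))$ for
$\nu\kappa\le1$, and that every other $\theta_i$ is of order $1/\nu$
(Theorem~\ref{thm:main}). For every $\alpha>0$, the residuals of
right-preconditioned GMRES in a weighted norm satisfy
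\[
\|r^{(k)}\|\le C\,\frac{1+\alpha/\theta_*}{1+\alpha\nu}\,
\min\{\rho_0,C\alpha\nu\}^{k-3}\,\|r^{(0)}\|,\qquad k\ge3,
\]
with absolute constants $C$ and $\rho_0<1$ (Theorem~\ref{thm:gmres}). In the
Euclidean norm we obtain the same rate with an additional, mesh-dependent
prefactor. Theorem~\ref{thm:inexact} treats spectrally equivalent interface
blocks when $\alpha/\theta_*$ is sufficiently small.

The main step is to use the interface equation of a \emph{shifted} problem to
eliminate the term that makes $A_s$ indefinite. Several other ingredients are
known. Fractional interface norms are used in \cite{Boon,BKKM}. That the
constant Stokes pressure degrades the inf-sup constant for small $\nu\kappa$,
and can be factored out, was shown for mixed finite elements in \cite{BHW}.
The treatment of a cluster with outliers by Cauchy integrals follows
\cite{CIKM}.

Sections~\ref{sec:model} and \ref{sec:disc} fix the problem and the matrices.
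Section~\ref{sec:prec} recalls the result of \cite{CL} and prepares the
estimates used in the spectral analysis of Section~\ref{sec:spec}.
Section~\ref{sec:prac} draws practical consequences, Section~\ref{sec:num}
compares the theory with published computations, and Section~\ref{sec:concl}
concludes.

\section{The Stokes--Darcy problem}\label{sec:model}

Let $\Omega_s=(0,1)^2$ and $\Omega_d=(0,1)\times(-1,0)$, with interface
$\Gamma=(0,1)\times\{0\}$. The velocity $\mathbf u=(u,v)$, the pressure $p$ and
the Darcy potential $\phi$ satisfy
\[
-\nu\Delta\mathbf u+\nabla p=\mathbf f^s,\quad\nabla\cdot\mathbf u=0
\quad\text{in }\Omega_s,\qquad-\kappa\Delta\phi=f^d\quad\text{in }\Omega_d.
\]
On $\Gamma$ we impose mass conservation, the balance of normal forces and the
Beavers--Joseph--Saffman law:
\[
v=-\kappa\,\partial_y\phi,\qquad p-\phi=2\nu\,\partial_yv,\qquad
\aBJ u=\nu(\partial_yu+\partial_xv).
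\]
On the outer boundary $\mathbf u$ and $\phi$ are prescribed. The constants
$\nu,\kappa,\aBJ>0$ are arbitrary.

\section{The MAC discretization and the algebraic system}\label{sec:disc}

We write the matrices of \cite{SOL,GH,CL} one grid row at a time. Let $n\ge2$
and $h=1/n$. Euclidean norms are denoted by $|\cdot|$. Unless stated otherwise,
the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute; in particular
they do not depend on $n,\nu,\kappa,\aBJ$ or $\alpha$.

A velocity vector $w=(u,v)$ has rows $u_j\in\C^{n-1}$ at height $(j+\frac12)h$
and $v_j\in\C^n$ at height $jh$, for $0\le j<n$. We set $v_n=0$ and write
$Pw=v_0$ for the interface values. A cell vector $q$ on $\Omega_s$ has rows
$q_j\in\C^n$, $0\le j<n$, with $q_0$ adjacent to $\Gamma$. Define
$\delta\in\R^{n\times(n-1)}$ by $(\delta x)_i=x_i-x_{i-1}$, where $x_0=x_n=0$,
and put
\[
L=\delta\delta^T+2\diag(1,0,\dots,0,1),\qquad\Xi=L^{1/2}.
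\]
The orthonormal eigenvectors $\varphi_k$ of $\Xi$, $1\le k\le n$, have entries
proportional to $\sin(k\pi(i-\frac12)h)$. Its eigenvalues are
$\xi_k=2\sin(k\pi h/2)\in[2kh,\pi kh]$.

\medskip\noindent{\bf The Darcy block.} With rows $\phi_1,\dots,\phi_n$ numbered
upwards,
\[
(A_d\phi)_j=\kappa h^{-2}(L\phi_j+2\phi_j-\phi_{j-1}-\phi_{j+1}),\qquad
\phi_0=-\phi_1,\quad\phi_{n+1}=\phi_n.
\]
Thus $A_d$ is symmetric and $A_d\succeq4\kappa I$.

\medskip\noindent{\bf The interface coupling block.} We have
$G\phi=-h^{-1}P^T\phi_n$. Hence $GA_d^{-1}G^T=P^TTP$, where $h^2T$ is the
trailing $n\times n$ block of $A_d^{-1}$.

\medskip\noindent{\bf The Stokes block.} We have $A_s=\nu h^{-2}A$, where the
rows of $Aw$ belonging to $u_j$, to $v_0$, and to $v_j$ with $j\ge1$ are
\[
\delta^T\delta u_j+2u_j-u_{j-1}-u_{j+1},\qquad 2(v_0-v_1),\qquad
Lv_j+2v_j-v_{j-1}-v_{j+1}.
\]
The ghost row above $u_{n-1}$ is $-u_{n-1}$. The ghost row below $u_0$ is
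$(2\sigma-1)u_0-\sigma\delta^Tv_0$, with $\sigma=2\nu/(2\nu+h\aBJ)\in(0,1)$.

\medskip\noindent{\bf The divergence block.} We have $B=-h^{-1}D$, where
$(Dw)_j=\delta u_j+v_{j+1}-v_j$. We abbreviate $d=Dw$. Let $e=h\mathbf1$ be the
constant cell vector of unit length, with first row $e_0$, and put
$\bar q=e^Tq$ and $\Pi=I-ee^T$. Then
\begin{equation}\label{eq:DT}
PD^Tq=-q_0,\qquad D^Te=-P^Te_0.
\end{equation}

It is convenient to scale the Schur complements as
\[
\Theta=h^2\nu^{-1}T,\qquad S=A+P^T\Theta P,\qquad
\Sc_1=\nu h^{-2}S,\qquad\Sc_2=\nu^{-1}DS^{-1}D^T.
\]
Let $\langle\cdot,\cdot\rangle_1$ be the inner product of the norm
\begin{align*}
\|w\|_1^2={}&\sum_{j=0}^{n-1}\bigl(|\delta u_j|^2+|v_{j+1}-v_j|^2\bigr)
+\sum_{j=1}^{n-1}\bigl(|u_j-u_{j-1}|^2+v_j^*Lv_j\bigr)\\
&+2|u_{n-1}|^2+2(1-\sigma)|u_0|^2.
\end{align*}
For a test vector $w'=(u',v')$ define
\[
J(w',w)=(v_0')^*\delta u_0,\qquad
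a(w',w)=\langle w',w\rangle_1+J(w',w)+\sigma\overline{J(w,w')}.
\]
Summation by parts gives
$(w')^*Aw=\langle w',w\rangle_1+\sigma\overline{J(w,w')}+(v_0')^*(v_0-v_1)$.
Since $v_0-v_1=\delta u_0-d_0$, we obtain
\begin{align}
(w')^*Aw&=a(w',w)-(v_0')^*d_0,\label{eq:form}\\
PAw&=2\delta u_0-2d_0.\label{eq:row}
\end{align}

The interface block can be diagonalized by separation of variables, as is
classical in domain decomposition \cite{Chan}.

\begin{lemma}\label{lem:T}
We have $T\varphi_k=\kappa^{-1}t_k\varphi_k$, where
\begin{equation}\label{eq:tk}
\xi_kt_k=\sqrt{1+\xi_k^2/4}\,\tanh(n\eta_k)-\xi_k/2,\qquad
\eta_k=2\arsinh(\xi_k/2).
\end{equation}
Moreover $0.3\le\xi_kt_k\le1$ and $\xi_kt_k=1+O(kh+\exp(-3k))$.
\end{lemma}

\begin{proof}
Let $x_j=\sinh((j-\frac12)\eta_k)$ and $\phi_j=x_j\varphi_k$. All rows of
$h^2\kappa^{-1}A_d\phi$ vanish except the last, which is
$(x_{n+1}-x_n)\varphi_k=\xi_k\cosh(n\eta_k)\varphi_k$. Hence
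$\xi_kt_k=x_n/\cosh(n\eta_k)$, which is \eqref{eq:tk}. Concavity gives
$n\eta_k\ge n\xi_k\arsinh1\ge1.76k$, so that
$1-\tanh(n\eta_k)\le2\exp(-3.52k)<0.06$. The estimates follow from
$0<\xi_k/2\le1$ and $0.94\sqrt2-1>0.3$.
\end{proof}

\section{Block preconditioning}\label{sec:prec}

\subsection{The coupled preconditioner}

\begin{theorem}[{\cite[Lem.~5, Thms.~8 and 9]{CL}}]\label{thm:CL}
Suppose that $\Sc_1$ and $\Sc_2+\alpha I$ are nonsingular, and let
$M=\Sc_2(\Sc_2+\alpha I)^{-1}$. Then $\Q_\alpha$ is nonsingular and
\begin{equation}\label{eq:X}
X:=\K\Q_\alpha^{-1}=\begin{bmatrix}I&0&0\\U&-I&0\\0&(I-M)Y&M\end{bmatrix},
\qquad U=GA_d^{-1},\quad Y=B\Sc_1^{-1}.
\end{equation}
The eigenvalues of $X$ are $1$ ($n^2$ times), $-1$ ($2n^2-n$ times) and
$\mu_i=\theta_i/(\theta_i+\alpha)$, $1\le i\le n^2$.
\end{theorem}

We have rewritten the $(3,2)$ block of \cite{CL}; the form \eqref{eq:X} is
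verified by multiplying it by $\Q_\alpha$. To place the $\mu_i$ in a disk,
\cite[Prop.~12]{CL} assumes $\Sc_1+\Sc_1^T\succ0$. Chao and Li observed that
this fails in some of their experiments. In fact it fails under mesh refinement
for every choice of the physical parameters.

\begin{proposition}\label{prop:fail}
If $n>108+2/(\nu\kappa)$, then $\Sc_1+\Sc_1^T$ has a negative eigenvalue.
\end{proposition}

\begin{proof}
Take $u=0$, $v_0=\varphi_1$ and $v_j=\frac32\frac{n-j}{n-1}\varphi_1$ for
$j\ge1$. By \eqref{eq:form} and $t_1\le1/(2h)$,
\[
w^TSw\le\frac14+\frac9{4(n-1)}+\frac94n\xi_1^2-\frac12+\frac{h^2t_1}{\nu\kappa}
\le-\frac14+27h+\frac h{2\nu\kappa}<0.\qedhere
\]
\end{proof}

\subsection{Estimates for the Stokes block}

We use the uniform inf-sup condition for the MAC scheme on a square with
no-slip walls \cite{ShS,GHL}. In our notation it states that
\begin{equation}\label{eq:infsup}
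\text{if }\bar g=0,\text{ then }g=Dw\text{ for some }w\text{ with }v_0=0
\text{ and }\|w\|_1\lesssim|g|.
\end{equation}
The no-slip norm is the case $\sigma=0$, which dominates $\|\cdot\|_1$ for every
$\sigma\in(0,1)$.

\begin{lemma}\label{lem:korn}
The following hold for all $w$ and $w'$.
\begin{enumerate}
\item[(i)] $|J(w',w)|\le\|w'\|_1\|w\|_1$, $\ |J(w,w)|\le\frac12\|w\|_1^2$ and
$\ |Dw|^2\le2\|w\|_1^2$.
\item[(ii)] $\Real a(w,w)+|Dw|^2\ge\frac16\|w\|_1^2$.
\item[(iii)] $v_0^*\Xi v_0\le3\|w\|_1^2$. Conversely, each $y\in\C^n$ has an
extension $w_y$ with $Pw_y=y$ and $\|w_y\|_1^2\le2y^*\Xi y$.
\item[(iv)] If $\bar g=-e_0^Ty$, there is a $w$ with $Pw=y$, $Dw=g$ and
$\|w\|_1^2\lesssim y^*\Xi y+|g|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof set $u_n=0$. Let $u_x,u_y,v_x,v_y$ be the arrays with rows
$\delta u_j$, $u_{j+1}-u_j$, $-\delta^Tv_{j+1}$, $v_{j+1}-v_j$, for $0\le j<n$.
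Then $Dw=u_x+v_y$ and
$N^2:=|u_x|^2+|u_y|^2+|v_x|^2+|v_y|^2\le\|w\|_1^2$. Telescoping
$(v_j')^*\delta u_j$ gives
\[
J(w',w)=(v_x')^*u_y-(v_y')^*u_x,
\]
and (i) follows.

For a scalar sequence with $x_n=0$ and increments $\Delta_j=x_{j+1}-x_j$, and
for $0\le\xi\le2$, telescoping $|x_j|^2$ gives
\begin{equation}\label{eq:scalar}
\xi|x_0|^2\le2\sum_j\xi|x_j||\Delta_j|,\qquad
\xi|x_0|^2\le2\sum_j\xi|x_{j+1}||\Delta_j|+2\sum_j|\Delta_j|^2.
\end{equation}
Expand $u_j$ and $v_j$ in the right and left singular vectors of $\delta$, whose
singular values are at most $2$. Apply the first inequality to the coefficients
of $u$ and the second to those of $v$. With $J=J(w,w)$, the Cauchy--Schwarz
inequality yields
\[
|J|^2\le4|u_x||v_y|\cdot|u_y|\bigl(|v_x|+|v_y|\bigr)\le ZN^2,
\]
where
\[
Z:=2|u_x|^2+2|v_y|^2+|u_y+v_x|^2=N^2+2\Real J+|Dw|^2.
\]
Hence $N^2\le Z+2N\sqrt Z$, so $N^2\le(1+\sqrt2)^2Z\le6Z$. Adding
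$\|w\|_1^2-N^2\ge0$ to $Z$ shows that
$\|w\|_1^2+\gamma\Real J+|Dw|^2\ge\frac16\|w\|_1^2$ for $\gamma=2$. This is
trivially true for $\gamma=0$, hence also for $\gamma=1+\sigma$, which is (ii).

The second inequality in \eqref{eq:scalar}, applied in the basis $\varphi_k$,
gives $v_0^*\Xi v_0\le3|v_y|^2+\sum_{j\ge1}v_j^*Lv_j\le3\|w\|_1^2$. To extend
$y=\sum_ky_k\varphi_k$, take $u=0$ and $v_j=\sum_k(1-j/j_k)_+y_k\varphi_k$ with
$j_k=\lceil1/\xi_k\rceil\le n$. Mode $k$ contributes at most
$(1/j_k+\xi_k^2(j_k-1))|y_k|^2\le2\xi_k|y_k|^2$ to the squared norm. This proves
(iii). For (iv), the vector $g-Dw_y$ has zero mean by \eqref{eq:DT}, so we can
correct $w_y$ using \eqref{eq:infsup}.
\end{proof}

Define $\|w\|_E^2=\|w\|_1^2+v_0^*\Theta v_0$, with dual norm $\|\cdot\|_{E'}$,
and $|y|_-^2=y^*(\Xi+\Theta)^{-1}y$. The least interface energy needed to carry
a unit flux is described by
\begin{equation}\label{eq:Lambda}
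\Lambda_s=\min_{e_0^Ty=-1}y^*(s\Xi+\Theta)y
=\frac1{e_0^T(s\Xi+\Theta)^{-1}e_0},\qquad\Lambda=\Lambda_1=|e_0|_-^{-2}.
\end{equation}
Since $|e_0|^2=h$ and $\Xi\succeq2hI$, we have $\Lambda_s\ge2s$. For momentum
data, continuity data and pressures we use, respectively,
\begin{gather*}
\nm f^2=\|f\|_{E'}^2+|Pf|_-^2,\qquad
\nc g^2=|g|^2+\Lambda|\bar g|^2+|g_0|_-^2,\\
\np p^2=|\Pi p|^2+\Lambda^{-1}|\bar p|^2+|p_0|_-^2.
\end{gather*}
Each of these norms measures the interface row separately.

\begin{lemma}\label{lem:norms}
We have $v_0^*(\Xi+\Theta)v_0\le3\|w\|_E^2$, and
\begin{gather*}
\nm{P^Ty}\le2|y|_-,\qquad|\delta u_0|_-+|\Theta v_0|_-\lesssim\|w\|_E,\qquad
\nc{Dw}\lesssim\|w\|_E+|d_0|_-,\\
\nm{D^Tp}\lesssim\np p\le\nc p\le2\Lambda\np p.
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:korn}(iii), and the second from the
first by duality. Next,
$|y^*\delta u_0|=|J(w_y,w)|\le(2y^*\Xi y)^{1/2}\|w\|_1$ for all $y$, and
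$|\Theta v_0|_-^2\le v_0^*\Theta v_0$. By \eqref{eq:DT} and \eqref{eq:Lambda},
$\Lambda|\bar d|^2=\Lambda|e_0^Tv_0|^2\le3\|w\|_E^2$, which with
Lemma~\ref{lem:korn}(i) bounds $\nc{Dw}$. For $D^Tp$, use
$D^Tp=D^T\Pi p-\bar pP^Te_0$, $PD^Tp=-p_0$ and $|e_0|_-=\Lambda^{-1/2}$. The last
two inequalities follow from $\Lambda\ge2$.
\end{proof}

\begin{lemma}\label{lem:cap}
Fix $s>0$. With constants depending only on $s$, we have
$\Lambda_s\asymp1/(\nu\theta_*)$, and
\[
\Lambda_s^{-1}=\nu\kappa\Bigl(\frac4\pi\ell+O(1)\Bigr)\qquad\text{if }\nu\kappa\le1.
\]
\end{lemma}

\begin{proof}
The quantity $(e_0^T\varphi_k)^2$ vanishes for even $k$. For odd $k$ it equals
$8h^3/\xi_k^2$, or half of this if $k=n$. Therefore
\begin{equation}\label{eq:sum}
\Lambda_s^{-1}=\nu\kappa\sum_{k\le n,\ k\text{ odd}}\frac{b_k}{1+s\nu\kappa b_k'},
\qquad b_k=\frac{8h}{\xi_k^2t_k},\quad b_k'=\frac{\xi_k}{h^2t_k},
\end{equation}
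where a term with $k=n$ is halved. Lemma~\ref{lem:T} gives $b_k'\asymp k^2$,
$b_k\asymp1/k$ and $b_k=8/(\pi k)+O(h+\exp(-3k))$. The first term shows that
$\Lambda_s^{-1}\gtrsim\min\{\nu\kappa,1\}$. Together with $\Lambda_s\ge2s$, this
settles the case $\nu\kappa>1$.

Let $\nu\kappa\le1$ and $K=\min\{n,(\nu\kappa)^{-1/2}\}$. For $k\le K$, replacing
the denominators by $1$ changes the sum by $O(\nu\kappa K^2)=O(1)$. Terms with
$k>K$ occur only if $K=(\nu\kappa)^{-1/2}$, and they contribute
$O(\sum_{k>K}(\nu\kappa k^3)^{-1})=O(1)$. What remains is the sum of $b_k$ over
odd $k\le K$, which is $\frac4\pi\log K+O(1)$. Combined with
$\Lambda_s^{-1}\gtrsim\nu\kappa$, this also gives
$\Lambda_s^{-1}\asymp\nu\kappa(1+\ell)$.
\end{proof}

The next estimate is Brezzi's argument \cite{Br} in these norms. We allow a
complex interface block, as needed in Section~\ref{sec:inexact}.

\begin{proposition}\label{prop:stab}
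Let $\Theta'\in\C^{n\times n}$ and $\tau\ge1$ satisfy
$\|\Theta^{-1/2}\Theta'\Theta^{-1/2}\|_2\le\tau$ and
$\Real y^*\Theta'y\ge\tau^{-1}y^*\Theta y$ for all $y$. Then the system
\begin{equation}\label{eq:stokes}
(A+P^T\Theta'P)w-D^Tp=f,\qquad Dw=g
\end{equation}
is uniquely solvable, and $\|w\|_E+\np p\lesssim\nm f+\nc g$ with a constant
depending only on $\tau$.
\end{proposition}

\begin{proof}
The system is square, so it suffices to prove the estimate. Put
$N=\nm f+\nc g$. By \eqref{eq:form}, a solution satisfies
\begin{equation}\label{eq:weak}
a(w',w)+(v_0')^*\Theta'v_0-(Dw')^*p=(w')^*f+(v_0')^*g_0\qquad\text{for all }w'.
\end{equation}
The right-hand side is $O(N\|w'\|_E)$. By Lemma~\ref{lem:korn}(i) and (ii), the
sum of the first two terms is a form that is bounded in $\|\cdot\|_E$ and
coercive on $\ker D$.

For a cell vector $q$, apply Lemma~\ref{lem:korn}(iv) with $y$ equal to $\bar q$
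times the minimizer in \eqref{eq:Lambda} for $s=1$. This gives $w^q$ with
$Dw^q=q$ and $\|w^q\|_E\lesssim|q|+\Lambda^{1/2}|\bar q|$. Testing
\eqref{eq:weak} with $w-w^g\in\ker D$ yields $\|w\|_E\lesssim N$. Testing with
$w^q$ for $q=\Pi p$ and for $q=e$ then yields $|\Pi p|\lesssim N$ and
$|\bar p|\lesssim\Lambda^{1/2}N$. Finally, by \eqref{eq:DT} and \eqref{eq:row}
the interface row of \eqref{eq:stokes} reads
$p_0=Pf+2g_0-2\delta u_0-\Theta'v_0$. Since
$|\Theta'v_0|_-\le|\Theta^{-1/2}\Theta'v_0|\le\tau\|w\|_E$,
Lemma~\ref{lem:norms} gives $|p_0|_-\lesssim N$.
\end{proof}

\section{Spectral analysis}\label{sec:spec}

\subsection{The exact preconditioner}

The negative direction in Proposition~\ref{prop:fail} comes from the last term
of \eqref{eq:form}. In the shifted problem below, the interface row determines
$d_0$ and allows us to remove this term.

\begin{lemma}\label{lem:shift}
Let $\lambda\in\C$ satisfy $\Real\lambda<1$ and
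\[
\omega(\lambda):=\frac{1-\Real\lambda}{|\lambda-2|^2}-2(\Real\lambda)_+>0.
\]
Then $S-\lambda D^TD$ is nonsingular, and $(S-\lambda D^TD)w=f$ implies
$\nc{Dw}\lesssim\omega(\lambda)^{-1}\nm f$.
\end{lemma}

\begin{proof}
By \eqref{eq:DT} and \eqref{eq:row}, the interface row is
\begin{equation}\label{eq:d0}
(\lambda-2)d_0=Pf-2\delta u_0-\Theta v_0.
\end{equation}
Multiply the full equation by $w^*$, use \eqref{eq:form}, and substitute
\eqref{eq:d0} for $d_0$. With $J=J(w,w)$ and $b=\lambda/(\lambda-2)$, the result
is
\begin{equation}\label{eq:key}
\|w\|_1^2+\sigma\bar J+bJ+\frac{1+b}2\,v_0^*\Theta v_0-\lambda|d|^2
=w^*f+\frac{v_0^*Pf}{\lambda-2}.
\end{equation}
We have $1-|b|^2=4(1-\Real\lambda)/|\lambda-2|^2>0$. By
Lemma~\ref{lem:korn}(i), the real part of the left-hand side is at least
\[
\Bigl(\frac{1-|b|}2-2(\Real\lambda)_+\Bigr)\|w\|_E^2\ge\omega(\lambda)\|w\|_E^2.
\]
Since $|\lambda-2|>1$, Lemma~\ref{lem:norms} bounds the modulus of the
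right-hand side by $2\|w\|_E\nm f$. Hence $\|w\|_E\le2\nm f/\omega(\lambda)$,
which proves nonsingularity. Equation \eqref{eq:d0} gives
$|d_0|_-\lesssim\nm f+\|w\|_E$. The claim now follows from Lemma~\ref{lem:norms}
and $\omega(\lambda)\le\frac14$.
\end{proof}

\begin{theorem}\label{thm:disk}
For all $n\ge2$ and $\nu,\kappa,\aBJ>0$, the matrices $\Sc_1$, $\Sc_2$ and $\K$
are nonsingular. Every eigenvalue $\lambda$ of $F:=(\nu\Sc_2)^{-1}$ satisfies
\begin{equation}\label{eq:rhp}
\Real\lambda\ge\frac1{1+2|\lambda-2|^2}.
\end{equation}
Consequently Theorem~\ref{thm:CL} applies for every $\alpha>0$, and
$|\mu_i-\frac12|<\frac12$ for all $i$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:shift} with $\lambda=0$ shows that $S$ is nonsingular.
Proposition~\ref{prop:stab} with $\Theta'=\Theta$ and $f=0$ then shows that
$DS^{-1}D^T$ is nonsingular and that
\begin{equation}\label{eq:Fbound}
\np{Fg}\lesssim\nc g.
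\end{equation}
Block elimination gives the nonsingularity of $\K$.

If \eqref{eq:rhp} fails, then $\Real\lambda<1$ and $\omega(\lambda)>0$. Suppose
that $(F-\lambda I)g=q$, and let $w=S^{-1}D^TFg$. Then $Dw=g$ and
$(S-\lambda D^TD)w=D^Tq$. Lemmas~\ref{lem:shift} and \ref{lem:norms} give
$\nc g\lesssim\omega(\lambda)^{-1}\nc q$. Thus $\lambda$ is not an eigenvalue, and
\begin{equation}\label{eq:left}
\nc{(\lambda I-F)^{-1}}\lesssim\omega(\lambda)^{-1}.
\end{equation}
In particular $\Real\theta_i>0$. Hence $\Sc_2+\alpha I$ is nonsingular and
$|2\mu_i-1|=|\theta_i-\alpha|/|\theta_i+\alpha|<1$.
\end{proof}

\subsection{Localization and clustering}

We first determine the action of $F$ on the constant vector.

\begin{lemma}\label{lem:m}
The number $m=e^TFe$ satisfies $\Lambda_{1/18}\le m\le\Lambda_{s_0}$ for an
absolute constant $s_0$.
\end{lemma}

\begin{proof}
Let $w=S^{-1}D^TFe$, so that $w$ is real and $Dw=e$. Any real $w'$ with $Dw'=e$
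has $e_0^Tv_0'=-1$ by \eqref{eq:DT}. Hence \eqref{eq:form} gives
\begin{equation}\label{eq:m}
m=(w')^TSw=a(w',w)+(v_0')^T\Theta v_0+1.
\end{equation}
Take $w'=w$ and note that $|Dw|^2=1$. Lemma~\ref{lem:korn}(ii) and (iii) yield
\begin{equation}\label{eq:mlow}
m\ge\tfrac16\|w\|_1^2+v_0^T\Theta v_0\ge v_0^T\bigl(\tfrac1{18}\Xi+\Theta\bigr)v_0
\ge\Lambda_{1/18}.
\end{equation}
Now let $y$ be real with $e_0^Ty=-1$, so that $y^T\Xi y\ge2$. By
Lemma~\ref{lem:korn}(iv) there is a real $w'$ with $v_0'=y$, $Dw'=e$ and
$\|w'\|_1^2\lesssim y^T\Xi y$. Use $|a(w',w)|\le3\|w'\|_1\|w\|_1$ and Young's
inequality in \eqref{eq:m}, followed by the first inequality in \eqref{eq:mlow}:
\[
m\le\tfrac12m+27\|w'\|_1^2+\tfrac12y^T\Theta y+1.
\]
Thus $m\le y^T(s_0\Xi+\Theta)y$ with $s_0$ absolute. Minimizing over $y$
completes the proof.
\end{proof}

Order the eigenvalues of $\Sc_2$, with multiplicity, so that
$|\theta_1|\le|\theta_2|\le\cdots$. Let $\lambda_i=1/(\nu\theta_i)$ be the
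corresponding eigenvalues of $F$.

\begin{theorem}\label{thm:main}
There are absolute constants $0<c_0<1<\varrho$ such that, with
\[
\Rg=\{\zeta\in\C:\Real\zeta\ge c_0,\ |\zeta|\le\varrho\},
\]
the following hold for all $n\ge2$ and $\nu,\kappa,\aBJ>0$.
\begin{enumerate}
\item[(i)] $\lambda_i\in\Rg$ for $i\ge2$. Either $\lambda_1\in\Rg$, or
$\lambda_1$ is real, simple and larger than $\varrho$.
\item[(ii)] $\theta_{\min}\asymp\theta_*$. If $\nu\kappa\le1$, then
\[
\theta_{\min}=\kappa\Bigl(\frac4\pi\log\min\{n,(\nu\kappa)^{-1/2}\}+O(1)\Bigr).
\]
\item[(iii)] For every function $\psi$ holomorphic in the open right half-plane,
\[
\nc{\psi(F)}\lesssim\max\{|\psi(\zeta)|:\zeta\in\Rg\cup\{\lambda_1\}\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:cap} and \ref{lem:m}, $m\asymp\Lambda$. Represent a cell
vector $g$ by the pair $(\Lambda^{1/2}\bar g,\Pi g)$. Since
$\nc e^2\asymp\Lambda$, we have
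$\nc g\asymp\Lambda^{1/2}|\bar g|+\nc{\Pi g}$. The norms $\nc\cdot$ and
$\np\cdot$ agree on $e^\perp$, and $\np{\Pi p}\lesssim\np p$ because
$\np e^2=2/\Lambda$. Therefore \eqref{eq:Fbound} shows that in these coordinates,
with the norm $\nc\cdot$ on $e^\perp$,
\[
F=\begin{bmatrix}m&F_{12}\\F_{21}&F_{22}\end{bmatrix},\qquad
\|F_{12}\|\le C_1m,\quad\|F_{21}\|\le C_1,\quad\|F_{22}\|\le C_1,
\]
for an absolute constant $C_1\ge1$. Put $\varrho_1=8C_1^2$. For
$|\lambda|\ge\varrho_1$ the matrix $W=(\lambda I-F_{22})^{-1}$ has norm at most
$2/|\lambda|$, and
\begin{gather}
\det(\lambda I-F)=\Delta(\lambda)\det(\lambda I-F_{22}),\qquad
\Delta(\lambda)=\lambda-m-F_{12}WF_{21},\notag\\
|F_{12}WF_{21}|\le2C_1^2m/|\lambda|\le m/4.\label{eq:small}
\end{gather}

Suppose first that $m\ge2\varrho_1$. On the circle $|\lambda|=\varrho_1$ we have
$|\lambda-m|\ge m/2$, hence $|\Delta(\lambda)|\ge m/4$. Every block of
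\[
(\lambda I-F)^{-1}=\begin{bmatrix}\Delta^{-1}&\Delta^{-1}F_{12}W\\
\Delta^{-1}WF_{21}&W+\Delta^{-1}WF_{21}F_{12}W\end{bmatrix}
\]
is then $O(1)$ on this circle. By Rouch\'e's theorem, $\det(\lambda I-F)$ has as
many zeros inside the circle as $(\lambda-m)\det(\lambda I-F_{22})$, namely
$n^2-1$. The remaining eigenvalue $\lambda_1$ is simple, and it is real because
$F$ is real. From $\Delta(\lambda_1)=0$ and \eqref{eq:small} we get first
$|\lambda_1-m|\le m/4$ and then $|\lambda_1-m|\le\frac83C_1^2$.

Suppose next that $m<2\varrho_1$. Then $\nc F\le C_2$ with $C_2$ absolute. Set
$\varrho=\max\{\varrho_1,2C_2\}$. All eigenvalues lie inside the circle
$|\lambda|=\varrho$, and the resolvent is $O(1)$ on it.

Now let $c_0=1/(8(\varrho+2)^2)$. If $|\lambda|\le\varrho$ and
$\Real\lambda\le c_0$, then $\omega(\lambda)\ge4c_0-2c_0$. By \eqref{eq:left}
such a $\lambda$ is not an eigenvalue, and the resolvent there is $O(1)$. This
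proves (i).

Let $\mathcal C\subset\Rg$ be the boundary of
$\{\Real\zeta\ge c_0,\ |\zeta|\le\varrho'\}$, where $\varrho'=\varrho_1$ in the
first case and $\varrho'=\varrho$ in the second. The resolvent is $O(1)$ on
$\mathcal C$, and
\[
\psi(F)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\psi(\zeta)(\zeta I-F)^{-1}d\zeta
+\psi(\lambda_1)P_1,\qquad
P_1=I-\frac1{2\pi\mathrm i}\oint_{\mathcal C}(\zeta I-F)^{-1}d\zeta.
\]
Here $P_1$ is the spectral projector of the simple eigenvalue $\lambda_1$ in the
first case, and zero in the second. Since $\nc{P_1}\lesssim1$, we obtain (iii).

In both cases $|\lambda_1|\asymp m$ and $|\lambda_1|=m+O(1)$; in the second case
this holds because both numbers are of order one. Thus
\[
\nu\theta_{\min}=|\lambda_1|^{-1}\asymp\Lambda^{-1},\qquad
\nu\theta_{\min}=m^{-1}+O(\Lambda^{-2}).
\]
If $\nu\kappa\le1$, then
$\Lambda^{-2}\lesssim(\nu\kappa)^2(1+\ell)^2\lesssim\nu\kappa$. Statement (ii)
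follows from Lemmas~\ref{lem:cap} and \ref{lem:m}.
\end{proof}

\begin{corollary}\label{cor:cluster}
For every $\alpha>0$,
\[
|1-\mu_1|\asymp\frac\alpha{\alpha+\theta_*},\qquad
|1-\mu_i|\asymp\frac{\alpha\nu}{1+\alpha\nu}\quad(i\ge2).
\]
\end{corollary}

\begin{proof}
We have $1-\mu_i=\alpha/(\theta_i+\alpha)$, and $\Real\theta_i>0$ implies
$|\theta_i+\alpha|\asymp|\theta_i|+\alpha$. Apply Theorem~\ref{thm:main}(i) and
(ii).
\end{proof}

\begin{remark}
The bound $|1-\mu_i|\le2\alpha/\theta_{\min}$ of \cite[Thm.~11]{CL}
deteriorates for all $i$ as $\kappa\to0$. Corollary~\ref{cor:cluster} shows that
only one eigenvalue leaves the cluster. The size of the rest of the cluster is
governed by $\alpha\nu$ alone.
\end{remark}

\subsection{Convergence of GMRES}

For $r=(r_1,r_2,r_3)$ define
\begin{equation}\label{eq:Y}
\|r\|_\Y^2=r_1^*A_d^{-1}r_1+h^2\nu^{-1}\nm{r_2}^2+\nu\nc{r_3}^2.
\end{equation}
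This norm comes from an inner product that does not depend on $\alpha$. The
$k$th residual $r^{(k)}$ of right-preconditioned GMRES in this inner product
minimizes $\|\psi(X)r^{(0)}\|_\Y$ over the polynomials $\psi$ of degree at most
$k$ with $\psi(0)=1$.

\begin{theorem}\label{thm:gmres}
Let $n\ge2$ and $\nu,\kappa,\aBJ,\alpha>0$, and set
\[
\mathcal E_\alpha=\{-1,1\}\cup\{(1+\alpha\nu\zeta)^{-1}:\zeta\in\Rg\cup\{\lambda_1\}\}.
\]
There are absolute constants $C$ and $\rho_0<1$ such that
\begin{equation}\label{eq:spectralset}
\|\psi(\K\Q_\alpha^{-1})\|_\Y\le C\max_{z\in\mathcal E_\alpha}|\psi(z)|
\qquad\text{for every polynomial }\psi,
\end{equation}
and
\begin{align}
\|r^{(k)}\|_\Y&\le C\,(C\alpha/\theta_*)^{k-1}\|r^{(0)}\|_\Y,&&k\ge2,\label{eq:g1}\\
\|r^{(k)}\|_\Y&\le C\chi\,\min\{\rho_0,C\alpha\nu\}^{k-3}\|r^{(0)}\|_\Y,&&k\ge3,\label{eq:g2}
\end{align}
where $\chi=(1+\alpha/\theta_*)/(1+\alpha\nu)\ge1$. If $\alpha\le\kappa$, then
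$\chi\le2$.
\end{theorem}

\begin{proof}
Put $\beta=\alpha\nu$, so that $M=(I+\beta F)^{-1}$. Let
$N=(I+M)^{-1}(I-M)=\beta F(2I+\beta F)^{-1}$. Direct multiplication with
\eqref{eq:X} shows that
\begin{equation}\label{eq:V}
XV=V\diag(I,-I,M),\qquad
V=\begin{bmatrix}I&0&0\\\frac12U&I&0\\\frac12YU&-NY&I\end{bmatrix}.
\end{equation}
We bound $N$, $Y$ and $U$ in the component norms of \eqref{eq:Y}.
Theorem~\ref{thm:main}(iii) gives $\nc N\lesssim1$. Since
$Y=-h\nu^{-1}DS^{-1}$, Lemma~\ref{lem:shift} with $\lambda=0$ gives
$\nu^{1/2}\nc{Yf}\lesssim h\nu^{-1/2}\nm f$. Finally $Ur_1=P^Ty$ with
$y=PGA_d^{-1}r_1$, and $y^*T^{-1}y\le r_1^*A_d^{-1}r_1$ by the Cauchy--Schwarz
inequality for $A_d^{-1}$. Lemma~\ref{lem:norms} therefore yields
\begin{equation}\label{eq:U}
h^2\nu^{-1}\nm{Ur_1}^2\le4h^2\nu^{-1}y^*\Theta^{-1}y\le4r_1^*A_d^{-1}r_1.
\end{equation}
As $V$ is unit block triangular, both $\|V\|_\Y$ and $\|V^{-1}\|_\Y$ are $O(1)$.
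Applying Theorem~\ref{thm:main}(iii) to $\zeta\mapsto\psi((1+\beta\zeta)^{-1})$
proves \eqref{eq:spectralset}.

Let $z=(1+\beta\zeta)^{-1}$ with $\zeta\in\Rg\cup\{\lambda_1\}$. Then $|z|\le1$
and $|1-z|\le\beta|\zeta|\lesssim\alpha/\theta_*$. The polynomial
$(1+z)(1-z)^{k-1}$ gives \eqref{eq:g1}.

For \eqref{eq:g2} take
\[
\psi(z)=(1-z^2)(1-z/\mu_1)(1-\tau z)^{k-3},
\]
omitting the middle factor if $\lambda_1\in\Rg$. Only the points with
$\zeta\in\Rg$ remain to be considered. There $|1+\beta\zeta|\ge c_0(1+\beta)$, so
the first two factors are $O(\chi)$. The choice $\tau=1$ gives
$|1-\tau z|\le\varrho\beta$. Alternatively, choose $\tau=c_0(1+\beta)$. Then
$\tau z=c_0/\zeta'$, where $\zeta'=(1+\beta\zeta)/(1+\beta)$ lies in $\Rg$ by
convexity. Hence
\[
|1-\tau z|^2=1-\frac{2c_0\Real\zeta'-c_0^2}{|\zeta'|^2}
\le1-\frac{c_0^2}{\varrho^2}=:\rho_0^2.
\]
The better of the two choices gives \eqref{eq:g2}. The last assertion follows
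from $\alpha/\theta_*\le\alpha\nu+\alpha/\kappa$.
\end{proof}

The inner product can be simplified considerably.

\begin{corollary}\label{cor:norms}
With a larger absolute $C$, the bounds \eqref{eq:g1} and \eqref{eq:g2} also hold
for right-preconditioned GMRES in the norm
\[
\|r\|_\circ^2=\kappa^{-1}|r_1|^2+\nu^{-1}|r_2|^2+\nu\nc{r_3}^2.
\]
In the Euclidean norm they hold with the additional factor
$(n+\nu^{-2}+(\nu\kappa)^{-1})^{1/2}$. For left-preconditioned Euclidean GMRES,
the preconditioned residuals obey the same bounds with the further factor
$\operatorname{cond}_2(\Q_\alpha)$.
\end{corollary}

\begin{proof}
Both polynomials used above vanish at $\pm1$. By \eqref{eq:V}, only the third
component of $\psi(X)r$ can be nonzero, so
$\nu^{1/2}|\psi(X)r|\le\|\psi(X)r\|_\circ=\|\psi(X)r\|_\Y$. The bounds
$\delta^T\delta\succeq4h^2I$ and $\Xi\succeq2hI$, with
Lemma~\ref{lem:korn}(iii), give $h|w|\lesssim\|w\|_1$ and $|y|_-^2\le n|y|^2/2$.
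Using also $A_d\succeq4\kappa I$ and $\Lambda\lesssim1+(\nu\kappa)^{-1}$, we find
\[
\|r\|_\Y^2\lesssim\|r\|_\circ^2\lesssim\nu\bigl(n+\nu^{-2}+(\nu\kappa)^{-1}\bigr)|r|^2.
\]
For left preconditioning, use
$\psi(\Q_\alpha^{-1}\K)=\Q_\alpha^{-1}\psi(X)\Q_\alpha$.
\end{proof}

\subsection{The inexact preconditioner}\label{sec:inexact}

Let $\widehat T$ be real, symmetric and positive definite, with
\begin{equation}\label{eq:equiv}
\gamma_-\widehat T\preceq T\preceq\gamma_+\widehat T,\qquad0<\gamma_-\le1\le\gamma_+.
\end{equation}
Let $\Qh_\alpha$ be \eqref{eq:Q} with $\Sc_1$ replaced by $A_s+P^T\widehat TP$.
Denote by $\mathbb D$ the closed disk with diameter $[-\gamma_+,-\gamma_-]$, and
by $\mathcal E^\varepsilon$ the set of points at distance at most $\varepsilon$
from $\mathbb D\cup\{1\}$.

\begin{theorem}\label{thm:inexact}
Assume \eqref{eq:equiv} and let $0<\varepsilon\le\gamma_-/2$. There are
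$\alpha_0,C>0$ and $\rho<1$, depending only on $\gamma_\pm$ and $\varepsilon$,
such that the following hold whenever $0<\alpha\le\alpha_0\theta_*$. The matrix
$\Qh_\alpha$ is nonsingular, the eigenvalues of $\K\Qh_\alpha^{-1}$ lie in
$\mathcal E^\varepsilon$, and
\[
\|\psi(\K\Qh_\alpha^{-1})\|_\Y\le C\max_{z\in\mathcal E^\varepsilon}|\psi(z)|
\qquad\text{for every polynomial }\psi.
\]
Moreover, right-preconditioned GMRES in the norm \eqref{eq:Y} satisfies
$\|r^{(k)}\|_\Y\le C\rho^k\|r^{(0)}\|_\Y$.
\end{theorem}

\begin{proof}
Constants in this proof depend on $\gamma_\pm$ and $\varepsilon$. Put
$\beta=\alpha\nu$, $\widehat\Theta=h^2\nu^{-1}\widehat T$ and
$\widehat S=A+P^T\widehat\Theta P$. By Lemmas~\ref{lem:norms} and \ref{lem:cap},
\begin{equation}\label{eq:absorb}
\nc{\beta p}\lesssim\alpha_0\np p.
\end{equation}
For $x=(x_1,x_2,x_3)$ set $w=-\nu^{1/2}h^{-1}x_2$ and $p=\nu^{-1/2}x_3$. Then
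\begin{equation}\label{eq:Qx}
\Qh_\alpha x=\Bigl(A_dx_1+G^Tx_2,\ -\nu^{1/2}h^{-1}(\widehat Sw-D^Tp),\
\nu^{-1/2}(Dw+\beta p)\Bigr).
\end{equation}
If this vector vanishes, Proposition~\ref{prop:stab} with
$\Theta'=\widehat\Theta$ and \eqref{eq:absorb} give
$\|w\|_E+\np p\lesssim\alpha_0\np p$. For small $\alpha_0$ we conclude that
$x=0$, so $\Qh_\alpha$ is nonsingular.

Let $z$ have distance at least $\varepsilon$ from $\mathbb D\cup\{1\}$; in
particular $|1\pm z|\ge\varepsilon$. The first row of $(\K-z\Qh_\alpha)x=r$ is
$A_dx_1+G^Tx_2=r_1/(1-z)$. Eliminating $x_1$ leaves \eqref{eq:stokes} with
\[
\Theta'=\frac{\Theta+z\widehat\Theta}{1+z},\qquad
f=\frac{h\nu^{-1/2}}{1+z}\Bigl(r_2-\frac{Ur_1}{1-z}\Bigr),\qquad
g=\frac{\nu^{1/2}r_3+z\beta p}{1-z}.
\]
The matrix $\Theta^{-1/2}\Theta'\Theta^{-1/2}$ is normal, with eigenvalues
$(\gamma+z)/(\gamma(1+z))$ for certain $\gamma\in[\gamma_-,\gamma_+]$. Such a
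number has positive real part when $z$ lies outside the closed disk whose
diameter joins $-\gamma$ and $-1$. That disk is contained in $\mathbb D$, and the
limit as $z\to\infty$ is $1/\gamma$. By compactness, the hypotheses of
Proposition~\ref{prop:stab} hold with one $\tau$ for all these $z$.

By \eqref{eq:U} and \eqref{eq:absorb},
$\nm f+\nc g\lesssim\|r\|_\Y+\alpha_0\np p$. For small $\alpha_0$,
Proposition~\ref{prop:stab} therefore gives $\|w\|_E+\np p\lesssim\|r\|_\Y$. In
particular $\K-z\Qh_\alpha$ is nonsingular. Insert $Dw=g$ and
\[
\widehat Sw-D^Tp=f+P^T(\widehat\Theta-\Theta')v_0
\]
into \eqref{eq:Qx}. Since $|(\widehat\Theta-\Theta')v_0|_-\lesssim\|w\|_E$, we
obtain
\[
\|(\K\Qh_\alpha^{-1}-zI)^{-1}r\|_\Y=\|\Qh_\alpha x\|_\Y\lesssim\|r\|_\Y.
\]
This proves the eigenvalue inclusion, and Cauchy's formula on
$\partial\mathcal E^\varepsilon$ proves the polynomial bound.

The set $\mathcal E^\varepsilon$ consists of two disjoint closed disks,
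symmetric about the real axis and not containing $0$. Runge's theorem, applied
to $1/z$, provides a real polynomial $\psi_0$ with $\psi_0(0)=1$ and
$|\psi_0|\le\frac12$ on $\mathcal E^\varepsilon$. Its powers give the GMRES bound.
\end{proof}

\begin{remark}
The radius of $\mathbb D$ is linear in the \emph{relative} error of
$\widehat T$, and that error need not be small. By comparison,
\cite[Cor.~17]{CL} gives a bound of order $\|T-\widehat T\|_2^{1/2}$, and its
disk form again needs a definiteness hypothesis. That corollary, unlike
Theorem~\ref{thm:inexact}, places no restriction on $\alpha$.
\end{remark}

\section{Practical implementation}\label{sec:prac}

\subsection{The first Schur complement}

On the present geometry, Lemma~\ref{lem:T} produces $T$ exactly, by sine
transforms, in $O(n^2\log n)$ operations. The exact preconditioner can therefore
be assembled with the same block sparsity as the inexact one of \cite{CL}, and
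without solves with $A_d$. The simpler choice $\widehat T=\kappa^{-1}\Xi^{-1}$
satisfies \eqref{eq:equiv} with $\gamma_-=0.3$ and $\gamma_+=1$. We do not claim
that the incomplete Cholesky approximations of \cite{GH,CL} satisfy
\eqref{eq:equiv} uniformly. An inner product for $\|\cdot\|_\circ$ needs only
diagonal weights, mean values and sine transforms of length $n$.

\subsection{Choice of the regularization parameter}

Chao and Li proposed $\alpha=10^{-2}\min\{1,\kappa\}$. This satisfies
$\alpha\le\kappa$, so by \eqref{eq:g2} it makes the exact preconditioner
uniformly convergent in the weighted norms for all physical parameters. By
Corollary~\ref{cor:cluster}, however, all $\mu_i$ are close to $1$ if and only
if $\alpha/\theta_*$ is small. Their rule does not ensure this for large $\nu$,
whereas $\alpha=\alpha_0\theta_*$ with a small $\alpha_0$ does. For a
sufficiently small absolute $\alpha_0$, \eqref{eq:g1} then also gives uniform
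convergence of restarted GMRES with any restart length of at least two.

The small value of $\alpha$ can be confined to a single direction. Replace the
block $\alpha I$ by $\alpha(\Pi+\Lambda^{-1}ee^T)$. Since
$\nc{\Pi p+\Lambda^{-1}\bar pe}\lesssim\np p$, the analogue of \eqref{eq:absorb}
holds as soon as $\alpha\nu\le\alpha_0$. This is the only property of the block
used in the proof, so Theorem~\ref{thm:inexact} remains valid under that weaker
condition. By \eqref{eq:DT}, the velocity matrix obtained by eliminating the
pressure changes only by the term
$\alpha^{-1}(\Lambda-1)P^T\mathbf1\mathbf1^TP$, which lies inside the already
dense interface block.

\section{Comparison with numerical experiments}\label{sec:num}

We report no new experiments, and no proof depends on numerical data.
Table~\ref{tab:data} compares Theorem~\ref{thm:main}(ii) with the values
published in \cite[Tab.~6]{CL} for $\nu=10^{-4}$ and $\kappa=10^{-8}$, where
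$\ell=\log n$. Those values were summarized in \cite{CL} as
$\theta_{\min}\approx8\kappa$. Their slow growth matches the logarithmic term,
including the coefficient $4/\pi$. For $n=8$ the sum in \eqref{eq:sum} is
$3.127+1.530+1.282+1.214\approx7.15$, in agreement with the first entry.

\begin{table}[ht]
\centering
\caption{Published values of $\theta_{\min}/\kappa$ and the remainder in
Theorem~\ref{thm:main}(ii).}\label{tab:data}
\begin{tabular}{lcccc}
\toprule
$n$&8&16&32&48\\
\midrule
$\theta_{\min}/\kappa$ from \cite{CL}&7.15&8.03&8.91&9.42\\
$\theta_{\min}/\kappa-\frac4\pi\log n$&4.50&4.50&4.50&4.49\\
\bottomrule
\end{tabular}
\end{table}

With the exact $T$, $\nu=1$ and fixed $\alpha=10^{-2}$, the iteration counts in
\cite[Tab.~11]{CL} rise only from $6$ to $8$ as $\kappa$ falls from $1$ to
$10^{-6}$. This agrees qualitatively with a single outlying eigenvalue, although
those runs use left preconditioning and the Euclidean norm.

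\section{Concluding remarks}\label{sec:concl}

For the MAC model problem, the eigenvalue formula and disk inclusion of
\cite{CL} hold with no hypothesis on the mesh or the parameters. The distance
of each $\mu_i$ from $1$ is determined up to absolute constants, and the
polynomial estimate \eqref{eq:spectralset} turns this information into
convergence bounds for GMRES.

The constants in the clustering and convergence estimates have not been made
explicit, and the analysis assumes exact arithmetic and exact solves with the
blocks of the preconditioner. Mesh-independent iteration counts are proved in
weighted norms only. For Euclidean GMRES with right preconditioning, our bound
allows $O(\log n)$ additional steps. Inexact velocity solves, nonuniform grids
and three dimensions remain to be treated.

\end{document}
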